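\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Zad}{Z_{\mathrm{ad}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Second-order Accuracy of One-shot Learning with Neural Surrogates in PDE-constrained Optimization Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a one-shot method for optimization under uncertainty which trains a neural surrogate together with the control. It evaluates the state and adjoint residuals once per sample and never solves the random PDE. We prove that the averaged gradient error is quadratic in the approximation error of the hidden features. The estimate is deterministic, covers nonlinear state equations, and holds for every network with a bounded last hidden layer, however the hidden weights are trained. For strongly convex problems, feature accuracy $o(n^{-1/4})$ then gives the same asymptotic distribution and mean squared error as $n$ exact state and adjoint solves. This exponent is optimal among zero-respecting methods with a bounded number of evaluations per sample. For the diffusion equation with countably many parameters, it suffices that the network contains $\ell\gg\sqrt n$ random cosine units.
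\end{abstract}

\noindent{\footnotesize{\bf Keywords.} Surrogate Learning, Optimization under Uncertainty, One-shot Methods, Neural Networks, Asymptotic Efficiency}

\section{Introduction}

A stochastic gradient method for the control of a random partial differential equation (PDE) solves a state equation and an adjoint equation for each sample, and then discards both solutions. Guth, Schillings and Weissmann \cite{GSW} proposed to avoid these solves. They represent the parametric state by a surrogate and train it simultaneously with the control, using the residual as a penalty. Since the surrogate need not be accurate for all controls at once, they expect that small surrogates may suffice.

Their analysis gives a mean squared error $O(n^{-1/2})$ from $n$ samples, under convexity assumptions aimed at linear surrogates. The error is measured against a problem in which the surrogate has to satisfy the PDE exactly. The solution of that problem can be far from the optimal control, see Section~\ref{sec:penalty}. The neural network in their experiments is not covered by the theory. This leaves open whether one-shot training of a network finds the true optimal control, how accurate the network has to be, and how much is lost by not solving the PDE.

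We answer these questions for a one-shot method in which a second output, for the adjoint state, replaces the growing penalty. Suppose that the hidden features can represent the state, the adjoint and their derivatives with respect to the control to accuracy $\varepsilon$. For strongly convex problems we obtain
\begin{equation}\label{eq:intro}
\E\|z_n-z^*\|^2\le C\big(n^{-1}+\varepsilon^4\big),
\end{equation}
where $z^*$ is the optimal control of the original problem. A direct perturbation argument gives $\varepsilon^2$ in place of $\varepsilon^4$. The improvement arises because the updates of the output layer telescope, which cancels the first-order part of the gradient error. The derivatives with respect to the control occur only in the proof. The algorithm neither computes nor learns them.

\subsection{Literature Overview}

With exact PDE solves, stochastic gradient methods attain the mean squared error $O(n^{-1})$ \cite{GP,MKN}. Averaging gives the optimal asymptotic covariance \cite{PJ,DR}. If the distribution is known and the parametric dependence is regular, faster rates follow from quasi-Monte Carlo rules \cite{GKKSS} or least-squares control variates \cite{NRS}, again with exact solves. For neural operators trained offline, the gradient bounds in \cite{LOCG} are linear in the errors of the state and its derivative. The recent work \cite{LHO} removes the derivative error by an exact adjoint solve, and its bound is linear in the residual.

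Simultaneous updates of state, adjoint and control are classical \cite{HG}. They also underlie single-loop methods for bilevel problems with one lower-level solution \cite{DAVM}. When that solution depends on the sample, existing approaches use an inner loop of random length whose maximum grows with the accuracy \cite{HWXKK}, a fixed basis \cite{BZA}, or networks for both the solution and the adjoint \cite{PMA}. We are not aware of an earlier second-order bound or efficiency theorem for one-shot surrogate learning.

Our proof draws on three known ideas. An adjoint-weighted residual removes the first-order error of a functional \cite{PG}. In statistics the same correction leads to the $n^{-1/4}$ condition of debiased machine learning \cite{DML}, and series estimators can perform it implicitly \cite{Newey}. Second, the gradients of constant-step online descent average to nearly zero if the iterates grow slowly \cite{AJT}. Third, online descent competes with slowly varying comparators \cite{Zin}. Our contribution is to combine them into an implicit adjoint correction that remains valid while the features and the control change.

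\subsection{Outline of the paper}

The main results are the following.
\begin{itemize}
\item We bound the averaged gradient error by a product of two approximation errors (Theorem~\ref{thm:main}). This requires no convexity of the objective, no independence of the samples and no assumption on the training of the hidden layers.
\item We deduce \eqref{eq:intro} under convex control constraints, and asymptotic efficiency for interior solutions (Theorem~\ref{thm:sgd}). A stationarity bound with the same term $\varepsilon^4$ holds for non-convex objectives (Theorem~\ref{thm:nonconvex}).
\item We verify the hypotheses for a class of networks on the elliptic problem of \cite{GSW}, using only its well-posedness assumption (Corollary~\ref{cor:elliptic}).
\item We show that $\varepsilon^4$ cannot be improved by zero-respecting methods with a fixed number of evaluations per sample (Theorem~\ref{thm:lower}).
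\end{itemize}
Sections~\ref{sec:operator} and~\ref{sec:problem} state the problem, and Section~\ref{sec:surrogates} describes the surrogates and the algorithm. The second-order estimate is proved in Section~\ref{sec:consistency} and applied in Section~\ref{sec:sgd}. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:conclusions} discusses limitations.

\section{Parametric operator equations}\label{sec:operator}

Let $V$ and $Z$ be real separable Hilbert spaces and let $(U,\mu)$ be a probability space. Let $\Zad\subset Z$ be nonempty, closed and convex, and contained in a bounded open ball $O$. The state equation is
\begin{equation}\label{eq:state}
e(u,z,y)=0,\qquad e:V\times O\times U\to V,
\end{equation}
and the cost of one realization is $f:V\times O\times U\to\R$. Both maps are measurable in $y$.

\begin{assumption}\label{ass:model}
The following holds uniformly in $y\in U$.
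\begin{itemize}
\item[(i)] There is $a_{\min}>0$ with $\langle e(u,z,y)-e(\tilde u,z,y),u-\tilde u\rangle\ge a_{\min}\|u-\tilde u\|^2$ for all $u,\tilde u\in V$ and $z\in O$.
\item[(ii)] The maps $e$ and $f$ are twice Fr\'echet differentiable in $(u,z)$. The derivatives $De$, $D^2e$, $D^2f$ are bounded and Lipschitz continuous, and $e(0,z,y)$, $f(0,z,y)$, $Df(0,z,y)$ are bounded.
\end{itemize}
\end{assumption}

By strong monotonicity and Lipschitz continuity, \eqref{eq:state} has a unique solution $\hat u(z,y)$, and $\|\hat u(z,y)\|\le\|e(0,z,y)\|/a_{\min}$. Moreover $\|e_u^{-1}\|\le1/a_{\min}$.

Residuals are identified with elements of $V$. As for the dual norm in the penalty of \cite{GSW}, this requires a fixed Riesz map or a spectrally equivalent preconditioner, independent of $y$.

\section{PDE-constrained Optimization Under Uncertainty}\label{sec:problem}

Under Assumption~\ref{ass:model}, which is in force throughout, we consider
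\begin{equation}\label{eq:problem}
\min_{z\in\Zad}\hat J(z),\qquad \hat J(z):=\int_U j(z,y)\,\mu(\mathrm dy),\qquad j(z,y):=f(\hat u(z,y),z,y).
\end{equation}

\subsection{Examples}\label{sec:example}

Linear equations $A(y)u=Bz$ between Hilbert spaces, with $A(y)$ and $A(y)^{-1}$ uniformly bounded, are covered by $e=A(y)^*(A(y)u-Bz)$. This is the $u$-gradient of the quadratic penalty, so $A(y)$ itself need not be coercive.

Our main example is the elliptic problem of \cite[Section~3.1]{GSW}. Let $D\subset\R^d$, $d\le3$, be a bounded Lipschitz domain, $V=H_0^1(D)$, $Z=L^2(D)$ and $U=[-1,1]^\N$. Suppose that $a_0,\psi_j\in L^\infty(D)$ and
\begin{equation}\label{eq:affine}
a(y)=a_0+\sum_{j\ge1}y_j\psi_j\ge a_{\min}>0\quad(y\in U),\qquad\sum_{j\ge1}\|\psi_j\|_\infty<\infty .
\end{equation}
Equip $V$ with the norm $\|\nabla\cdot\|_{L^2}$, and define $\langle A(y)u,v\rangle=\int_Da(y)\nabla u\cdot\nabla v$ and $\langle Bz,v\rangle=\int_Dzv$. Then $B^*$ is the embedding $V\to Z$. For $u_0\in Z$ and $\alpha>0$ we take
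\begin{equation}\label{eq:elliptic}
e=A(y)u-Bz,\qquad f=\tfrac12\|B^*u-u_0\|^2+\tfrac\alpha2\|z\|^2 .
\end{equation}
Here $\hat J$ is $\alpha$-strongly convex. Its unconstrained minimizer lies in the interior of any centered ball $\Zad$ of radius larger than $\|u_0\|/\sqrt\alpha$. Since $V\subset L^4(D)$, Assumption~\ref{ass:model} also holds after adding to the PDE a nondecreasing reaction term with bounded derivatives of orders one to three.

\subsection{Optimality conditions}

Let $W=V\times V$, $w=(u,q)\in W$, and $\cL=f-\langle q,e\rangle$. The state and adjoint residuals and the control gradient are
\[
F(w,z,y):=\big(e,\;e_u^*q-\nabla_uf\big),\qquad G(w,z,y):=\nabla_z\cL=\nabla_zf-e_z^*q .
\]
The unique zero of $F(\cdot,z,y)$ is denoted by $\hat w(z,y)=(\hat u,\hat q)$, and $\nabla j(z,y)=G(\hat w(z,y),z,y)$. With primes denoting derivatives in $z$, we define $M(z,y):Z\to W$ by
\[
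M(z,y)h:=\big(\hat q'(z,y)h,\;\hat u'(z,y)h\big).
\]
Thus $M$ is $\hat w'$ with its two components exchanged.

\begin{lemma}\label{lem:residual}
The maps $\hat w$, $M$, $\nabla j$, $\nabla^2j$ are bounded and Lipschitz in $z$, uniformly in $y$. There are $C>0$ and $\kappa\in(0,1]$ such that, for all $w,z,y$ and $\delta=w-\hat w(z,y)$,
\begin{align}
\|F\|+\|G-\nabla j\|&\le C\|\delta\|,\label{eq:lip}\\
\langle F,\delta\rangle_\kappa&\ge\tfrac12a_{\min}\|\delta\|_\kappa^2,\label{eq:mon}\\
\|G-\nabla j-M^*F\|&\le C\|\delta\|^2,\label{eq:quad}
\end{align}
where $\langle(u,q),(\tilde u,\tilde q)\rangle_\kappa=\langle u,\tilde u\rangle+\kappa\langle q,\tilde q\rangle$.
\end{lemma}

\begin{proof}
Since $\hat u$ is bounded, so is $\hat q=(e_u^*)^{-1}\nabla_uf$. Implicit differentiation gives, with all coefficients evaluated at $\hat w$,
\begin{equation}\label{eq:sens}
e_u\hat u'=-e_z,\qquad e_u^*\hat q'=\cL_{uu}\hat u'+\cL_{uz},\qquad\nabla^2j=\cL_{zz}+\cL_{zu}\hat u'-e_z^*\hat q' .
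\end{equation}
This proves the first statement. Write $\delta=(\delta_u,\delta_q)$. For $x\in\{u,z\}$ we have
\[
\nabla_x\cL(u,q)=\nabla_x\cL(u,\hat q)-e_x(u)^*\delta_q .
\]
The first term has a bounded Lipschitz derivative in $u$, and $e_x$ is bounded and Lipschitz. This yields \eqref{eq:lip} and, up to errors of size $C\|\delta\|^2$,
\[
F=\big(e_u\delta_u,\;e_u^*\delta_q-\cL_{uu}\delta_u\big),\qquad G-\nabla j=\cL_{zu}\delta_u-e_z^*\delta_q .
\]
By \eqref{eq:sens}, $M^*$ maps the first right-hand side to the second, which proves \eqref{eq:quad}. The same decomposition shows
\[
\langle F,\delta\rangle_\kappa\ge a_{\min}\|\delta_u\|^2+\kappa\big(a_{\min}\|\delta_q\|^2-C\|\delta_u\|\|\delta_q\|\big).
\]
For small $\kappa$, Young's inequality gives \eqref{eq:mon}.
\end{proof}

\subsection{Penalty methods}\label{sec:penalty}

A scalar example explains why we depart from the quadratic penalty. Let $e=(1+\varepsilon y)u-z$ with $0<\varepsilon\le\frac12$ and $y=\pm1$ equally likely, and let $f=\frac12(u-1)^2+\frac12z^2$. A constant surrogate $\theta$ has accuracy $O(\varepsilon)$. Minimizing $f(\theta,z)+\frac\lambda2\E[e(\theta,z,y)^2]$ gives a control $z_\lambda$ with
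\[
\frac1{z_\lambda}=2+\varepsilon^2+\frac1\lambda+\lambda\varepsilon^2,\qquad\text{whereas}\qquad\frac1{z^*}=2+\varepsilon^2+\frac{2\varepsilon^4}{1-\varepsilon^2}.
\]
Since $\lambda^{-1}+\lambda\varepsilon^2\ge2\varepsilon$, it follows that $z^*-z_\lambda\ge\varepsilon/8$ for every $\lambda>0$. Moreover $z_\lambda\to0$ as $\lambda\to\infty$. Hence no choice of the penalty parameter achieves \eqref{eq:intro}, even with infinitely many samples.

\section{Surrogates}\label{sec:surrogates}

We use surrogates with a linear output layer,
\[
w(\theta,\eta,y)=\theta\phi(\eta,y):=\sum_{i=1}^m\theta_i\,\phi_i(\eta,y),\qquad\theta\in W^m,\qquad|\phi(\eta,y)|\le1 ,
\]
where $|\cdot|$ is the Euclidean norm. The vector $\phi(\eta,y)\in\R^m$ is the last hidden layer and $\eta$ collects all hidden weights. After scaling, this includes sigmoid networks of any depth, networks with a normalized last hidden layer, and polynomial expansions. For $F\in W$ we write $F\otimes\phi=(\phi_iF)_{i\le m}$.

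Fix $r\in[\frac12,1]$, $k_0\ge4$ and $\Gamma\ge1+\sup\|\nabla j\|$, and set
\[
\beta_k=\tfrac12(1+k/k_0)^{-r}\quad(k\ge0).
\]
Let $P$ be the projection onto $\Zad$ and let $\clip$ be the projection onto the centered ball of radius $\Gamma$ in $Z$.

\begin{algorithm}[H]
\caption{One-shot stochastic gradient method.}\label{alg}
\begin{algorithmic}[1]
\Require $v_1\in\Zad$, $\theta_1=0$, $\eta_1$, step sizes $\gamma,\tau>0$, samples $(y^k)$.
\For{$k=1,2,\dots$}
\State $z_k=Pv_k$, \ $\phi^k=\phi(\eta_k,y^k)$, \ $w_k=\theta_k\phi^k$
\State $F_k=F(w_k,z_k,y^k)$, \ $G_k=G(w_k,z_k,y^k)$, \ $g_k=\clip(G_k)$
\State $\theta_{k+1}=(1-\beta_k)\theta_k-\gamma F_k\otimes\phi^k$
\State $v_{k+1}=(1-\beta_k)v_k+\beta_k(z_k-\tau g_k)$
\State choose $\eta_{k+1}$ by any rule, for instance an Adam step on the residual
\EndFor
\end{algorithmic}
\end{algorithm}

Line~5 is the normal map form of projected gradient descent \cite{MQ}. For $v_k\in\Zad$ it is a gradient step with step size $\tau\beta_k$. The sequence $(v_k)$ is bounded and
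\begin{equation}\label{eq:slow}
\|z_{k+1}-z_k\|\le C\beta_k .
\end{equation}
Here and below, $C$ may depend on the constants in the assumptions and on $\gamma,\tau,\Gamma,r,k_0$. It never depends on the iteration number, on $m$, on the architecture or on the rule in line~6.

If $\mu$ is known, one may use the \emph{integrated variant}, in which
\[
g_k=\clip(\bar G_k),\qquad\bar G_k=\int_UG\big(\theta_k\phi(\eta_k,y),z_k,y\big)\,\mu(\mathrm dy).
\]
For \eqref{eq:elliptic} we have $G=\alpha z+B^*q$, so this needs only the mean of the features and no evaluation of $A(y)$.

Errors will be measured by the running average
\[
\Av_n[x_k]:=\sum_{k=1}^n\pi_kx_k,\qquad\pi_k=\pi_{k,n}:=\beta_k\prod_{i=k+1}^n(1-\beta_i).
\]
It satisfies $\Av_n[x_k]=(1-\beta_n)\Av_{n-1}[x_k]+\beta_nx_n$, with $\Av_0=0$. From $0\le\beta_k^{-1}-\beta_{k-1}^{-1}\le2/k_0$ we obtain
\begin{equation}\label{eq:weights}
1-\frac{2\beta_k}{k_0}\le\frac{\beta_k}{\beta_{k-1}}\le1,\qquad(1-\beta_k)\pi_k\le\pi_{k-1}\le\pi_k\le\pi_n=\beta_n .
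\end{equation}
Induction gives $\Av_n[1]\le1$ and $\Av_n[\beta_k]\le2\beta_n$.

For a sequence $\Theta_1,\dots,\Theta_n$ in a normed space put $\Theta_0=0$ and
\[
p_k(\Theta):=\beta_k\|\Theta_k\|^2+\beta_k^{-1}\|\Theta_k-\Theta_{k-1}\|^2 .
\]
The \emph{approximation errors of the features} are defined by
\begin{align*}
\varepsilon_n^2&:=\inf_{\Theta}\ \Av_n\big[\|\Theta_k\phi^k-\hat w(z_k,y^k)\|^2+p_k(\Theta)\big],\\
\tilde\varepsilon_n^{\,2}&:=\inf_{\Xi}\ \Av_n\big[\|\Xi_k\phi^k-M(z_k,y^k)\|^2+p_k(\Xi)\big].
\end{align*}
The first infimum is over $\Theta_k\in W^m$. The second is over bounded linear maps $\Xi_k:Z\to W^m$, with $(\Xi_k\phi)h=(\Xi_kh)\phi$ and operator norms. These are the errors of regularized least-squares fits by the features that the network actually produced. The fits are chosen in hindsight and may drift slowly in time.

\section{Consistency analysis}\label{sec:consistency}

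A single gradient $G_k$ is in general only as accurate as the surrogate. Our main result shows that the running average is much more accurate.

\begin{theorem}\label{thm:main}
There is $\gamma_0>0$, depending only on the constants in Assumption~\ref{ass:model}, with the following property. Let $0<\gamma\le\gamma_0$, let $y^k\in U$, $z_k\in\Zad$ and $|\phi^k|\le1$ be arbitrary sequences, and define $\theta_k,w_k,F_k,G_k$ as in Algorithm~\ref{alg}. Then, for every $n$,
\begin{align}
\Av_n\big[\|w_k-\hat w(z_k,y^k)\|^2\big]&\le C\varepsilon_n^2,\label{eq:first}\\
\big\|\Av_n[G_k-\nabla j(z_k,y^k)]\big\|&\le C\varepsilon_n(\varepsilon_n+\tilde\varepsilon_n).\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
We first note that every sequence $\Theta$ with $\Theta_0=0$ satisfies
\begin{equation}\label{eq:trace}
\beta_n\|\Theta_n\|^2\le2\Av_n[p_k(\Theta)].
\end{equation}
Indeed, $\|\Theta_{k-1}\|^2\ge\|\Theta_k\|^2-2\|\Theta_k\|\|\Theta_k-\Theta_{k-1}\|$, so \eqref{eq:weights} gives
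\[
\pi_k\|\Theta_k\|^2-\pi_{k-1}\|\Theta_{k-1}\|^2\le\pi_k\big(\beta_k\|\Theta_k\|^2+2\|\Theta_k\|\|\Theta_k-\Theta_{k-1}\|\big)\le2\pi_kp_k(\Theta).
\]
Summation over $k$ proves \eqref{eq:trace}.

\emph{Step 1: energy estimate.} In this step $W$ and $W^m$ carry the equivalent norms induced by $\langle\cdot,\cdot\rangle_\kappa$. Let $C_F$ be a constant with $\|F\|\le C_F\|\delta\|$ in this norm, and set $\gamma_0=a_{\min}/(8C_F^2)$. Fix $\Theta$ and define
\[
\delta_k=w_k-\hat w(z_k,y^k),\qquad r_k=\Theta_k\phi^k-\hat w(z_k,y^k),\qquad X_k=\|\theta_k-\Theta_{k-1}\|^2 .
\]
Let $\gamma_k=\gamma/(1-\beta_k)\in[\gamma,2\gamma]$ and $Y_k=\theta_k-\Theta_k-\gamma_kF_k\otimes\phi^k$. Since $(\theta_k-\Theta_k)\phi^k=\delta_k-r_k$, we obtain from \eqref{eq:mon} and Young's inequality that
\begin{align*}
\|Y_k\|^2&\le\|\theta_k-\Theta_k\|^2-2\gamma_k\langle F_k,\delta_k-r_k\rangle+\gamma_k^2\|F_k\|^2\\
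&\le\|\theta_k-\Theta_k\|^2-\tfrac12\gamma a_{\min}\|\delta_k\|^2+C\|r_k\|^2 .
\end{align*}
We have $\theta_{k+1}-\Theta_k=(1-\beta_k)Y_k-\beta_k\Theta_k$. Two more applications of Young's inequality give
\begin{align*}
X_{k+1}&\le(1+\tfrac14\beta_k)(1-\beta_k)^2\|Y_k\|^2+5\beta_k\|\Theta_k\|^2,\\
\|\theta_k-\Theta_k\|^2&\le(1+\tfrac14\beta_k)X_k+5\beta_k^{-1}\|\Theta_k-\Theta_{k-1}\|^2 .
\end{align*}
For $0\le\beta\le\frac12$ one has $(1+\beta/4)^2(1-\beta)^2\le1-6\beta/5$ and $\frac14\le(1+\beta/4)(1-\beta)^2\le1$. Hence
\[
X_{k+1}+\tfrac15\beta_kX_k+\tfrac18\gamma a_{\min}\|\delta_k\|^2\le(1-\beta_k)X_k+C\big(\|r_k\|^2+p_k(\Theta)\big).
\]
Multiply by $\pi_k$ and sum. As $\pi_k(1-\beta_k)\le\pi_{k-1}$ and $X_1=0$, this yields
\[
\beta_nX_{n+1}+\Av_n\big[\beta_kX_k+\|\delta_k\|^2\big]\le C\,\Av_n\big[\|r_k\|^2+p_k(\Theta)\big].
\]
Now use $\beta_k\|\theta_k\|^2\le3\beta_kX_k+3p_k(\Theta)$, $\|\theta_{n+1}\|^2\le2X_{n+1}+2\|\Theta_n\|^2$ and \eqref{eq:trace}. Taking the infimum over $\Theta$, we conclude that
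\begin{equation}\label{eq:energy}
\beta_n\|\theta_{n+1}\|^2+\Av_n\big[\beta_k\|\theta_k\|^2+\|\delta_k\|^2\big]\le C\varepsilon_n^2 .
\end{equation}
This contains \eqref{eq:first}.

\emph{Step 2: cancellation.} We return to the standard norms. Fix $\Xi$, and put $R_k=\Xi_k\phi^k-M(z_k,y^k)$ and $E^2=\Av_n[\|R_k\|^2+p_k(\Xi)]$. By \eqref{eq:quad} and the identity $(\Xi_k\phi^k)^*F_k=\Xi_k^*(F_k\otimes\phi^k)$,
\[
G_k-\nabla j(z_k,y^k)=\Xi_k^*(F_k\otimes\phi^k)-R_k^*F_k+O(\|\delta_k\|^2).
\]
By \eqref{eq:lip}, \eqref{eq:energy} and the Cauchy--Schwarz inequality, the averages of the last two terms are at most $C\varepsilon_nE$ and $C\varepsilon_n^2$. In the first term we insert $\gamma F_k\otimes\phi^k=(1-\beta_k)\theta_k-\theta_{k+1}$ and sum by parts:
\[
\gamma\Av_n\big[\Xi_k^*(F_k\otimes\phi^k)\big]=\sum_{k=1}^n\big(\pi_k(1-\beta_k)\Xi_k-\pi_{k-1}\Xi_{k-1}\big)^*\theta_k-\beta_n\Xi_n^*\theta_{n+1}.
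\]
By \eqref{eq:weights}, the operator in parentheses has norm at most
\[
\pi_k\big(\beta_k\|\Xi_k\|+\|\Xi_k-\Xi_{k-1}\|\big)\le\pi_k\sqrt{2\beta_kp_k(\Xi)}.
\]
The sum is therefore bounded by $\sqrt2\,E\,\Av_n[\beta_k\|\theta_k\|^2]^{1/2}\le C\varepsilon_nE$. The boundary term has the same bound by \eqref{eq:trace} and \eqref{eq:energy}. Taking the infimum over $\Xi$ proves \eqref{eq:second}.
\end{proof}

\begin{remark}
The choice $\Xi=0$ gives $\tilde\varepsilon_n\le C$. Thus first-order accuracy requires only that the features represent the state and adjoint at the recent controls. Second-order accuracy follows if they are also able to represent $\hat w'$. Since the proof is deterministic, $\Theta$ and $\Xi$ may depend on all samples. This is why no complexity bound for the network appears.
\end{remark}

\section{Stochastic gradient descent for the control}\label{sec:sgd}

From now on $\gamma\le\gamma_0$. Let $\mathcal F_k$ be generated by $y^1,\dots,y^{k-1}$ and all randomness used to choose $\eta_1,\dots,\eta_k$. We assume that $y^k\sim\mu$ is independent of $\mathcal F_k$, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

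\begin{assumption}\label{ass:rate}
There are deterministic numbers $\rho_k\in[\beta_k,2]$, with $\rho_k$ nonincreasing and $\rho_k/\beta_k$ nondecreasing, such that
\[
\E\big[\varepsilon_k^2(\varepsilon_k+\tilde\varepsilon_k)^2\big]\le C_0\rho_k^2\qquad(k\ge1).
\]
\end{assumption}

The expectation may be read as an outer expectation. Features of accuracy $\varepsilon$ correspond to $\rho_k=\varepsilon^2+\beta_k$. The constants below depend on $C_0$ but not on $(\rho_k)$. Let $L$ be a Lipschitz constant of $\nabla j(\cdot,y)$ for all $y$, and define
\[
T(v)=Pv-\tau\nabla\hat J(Pv),\qquad\cN(v)=v-T(v).
\]

\begin{lemma}\label{lem:shift}
Let Assumption~\ref{ass:rate} hold. Put $\xi_k=\nabla j(z_k,y^k)-\nabla\hat J(z_k)$ for Algorithm~\ref{alg}, and $\xi_k=0$ for the integrated variant. There are $\mathcal F_k$-measurable $b_k$ with $\|b_k\|\le2\Gamma$ and $\E\|b_k\|^2\le C\rho_k^2$ such that $x_k=v_k+\tau b_k$ satisfies
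\begin{equation}\label{eq:shift}
x_{k+1}=(1-\beta_k)x_k+\beta_k\big(T(v_k)-\tau\xi_k\big).
\end{equation}
\end{lemma}

\begin{proof}
Set $b_{n+1}=\Av_n[g_k-\nabla\hat J(z_k)-\xi_k]$. The measurability, the uniform bound and \eqref{eq:shift} are immediate. Let $d_k=G_k-\nabla j(z_k,y^k)$. Theorem~\ref{thm:main} and \eqref{eq:lip} show that both $\Av_n[d_k]$ and $\Av_n[\|d_k\|^2]$ have $L^2$-norm at most $C\rho_n\le C\rho_{n+1}$. Whenever $\|g^\circ\|\le\Gamma-1$,
\[
\|\clip(g)-g\|\le(\|g-g^\circ\|-1)_+\le\|g-g^\circ\|^2 .
\]
For Algorithm~\ref{alg} this gives $\|b_{n+1}\|\le\|\Av_n[d_k]\|+\Av_n[\|d_k\|^2]$, as required.

For the integrated variant, $\bar G_k-\nabla\hat J(z_k)=\E_kd_k$, and therefore
\[
\|b_{n+1}\|\le\|\Av_n[d_k]\|+\|\Av_n[d_k-\E_kd_k]\|+S,\qquad S=\Av_n\big[\E_k\|d_k\|^2\big].
\]
By orthogonality, the middle term has second moment at most $\beta_n\E\Av_n[\|d_k\|^2]\le C\rho_n^2$. Expanding $S^2$ and removing the later conditional expectation in each product gives $\E S^2\le2\E\big[S\,\Av_n[\|d_k\|^2]\big]$. Each $d_k$ is a bounded random variable, so Cauchy--Schwarz yields $\E S^2\le C\rho_n^2$.
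\end{proof}

\begin{theorem}\label{thm:sgd}
Let Assumption~\ref{ass:rate} hold and let $\hat J$ be $\alpha$-strongly convex on $\Zad$, with minimizer $z^*$. Suppose that $0<\alpha\le L$, $\tau\le\alpha/L^2$ and $k_0\ge16/(\tau\alpha)$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} satisfies $\E\|z_n-z^*\|^2\le C(\beta_n+\rho_n^2)$.
\item[(ii)] The integrated variant satisfies $\E\|z_n-z^*\|^2\le C\rho_n^2$.
\item[(iii)] Let $z^*$ be an interior point of $\Zad$, $H=\nabla^2\hat J(z^*)$ and $\frac12<r<1$. Then the average $\bar z_n=\frac1n\sum_{k\le n}z_k$ of Algorithm~\ref{alg} satisfies
\[
\Big(\E\Big\|\bar z_n-z^*+\frac1n\sum_{k=1}^nH^{-1}\nabla j(z^*,y^k)\Big\|^2\Big)^{1/2}\le C\Big(n^{r/2-1}+\frac1n\sum_{k=1}^n\rho_k\Big).
\]
\end{itemize}
In case (iii), suppose that $\frac1n\sum_{k\le n}\rho_k=o(n^{-1/2})$, where the network and $(\rho_k)$ may depend on $n$ and $C_0$ is fixed. Then, with $\Sigma=H^{-1}\Cov(\nabla j(z^*,y))H^{-1}$,
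\begin{equation}\label{eq:clt}
\sqrt n(\bar z_n-z^*)\Rightarrow\mathrm N(0,\Sigma),\qquad n\,\E\|\bar z_n-z^*\|^2\to\Tr\Sigma .
\end{equation}
\end{theorem}

\begin{proof}
Let $\vartheta=\tau\alpha/2$. The map $T$ is $(1-\vartheta)$-Lipschitz. Its fixed point is $v^*=z^*-\tau\nabla\hat J(z^*)$, and $Pv^*=z^*$.

We use the following elementary fact. Let $t_k/\beta_k^2\ge1$ be nondecreasing and $X_1\le C$. Then
\begin{equation}\label{eq:rec}
X_{k+1}\le(1-\vartheta\beta_k)X_k+C\beta_kt_k\ \text{ for all }k\quad\Longrightarrow\quad X_k\le C't_k\ \text{ for all }k.
\end{equation}
This follows by induction, because \eqref{eq:weights} gives $t_{k+1}/t_k\ge1-4\beta_k/k_0\ge1-\vartheta\beta_k/2$.

Put $\Delta_k=x_k-v^*$. By \eqref{eq:shift}, $\Delta_{k+1}=D_k-\tau\beta_k\xi_k$, where
\[
D_k=(1-\beta_k)\Delta_k+\beta_k\big(T(v_k)-T(v^*)\big),\qquad\|D_k\|\le(1-\vartheta\beta_k)\|\Delta_k\|+\tau\beta_k\|b_k\| .
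\]
By convexity and boundedness of $b_k$,
\begin{equation}\label{eq:Dk}
\E\|D_k\|^p\le(1-\vartheta\beta_k)\E\|\Delta_k\|^p+C\beta_k\rho_k^2,\qquad p\in\{2,4\}.
\end{equation}
The vector $D_k$ is $\mathcal F_k$-measurable, $\xi_k$ is bounded and $\E_k\xi_k=0$. Hence $\E\|\Delta_{k+1}\|^2=\E\|D_k\|^2+\tau^2\beta_k^2\E\|\xi_k\|^2$. Apply \eqref{eq:rec} with $t_k=\beta_k+\rho_k^2$, or with $t_k=\rho_k^2$ if $\xi_k=0$. Since $\|z_k-z^*\|\le\|v_k-v^*\|\le\|\Delta_k\|+\tau\|b_k\|$, this proves (i) and (ii).

For (iii), expanding the fourth power gives
\[
\E\|\Delta_{k+1}\|^4\le\E\|D_k\|^4+C\beta_k^2\E\|D_k\|^2+C\beta_k^4\le(1-\vartheta\beta_k)\E\|\Delta_k\|^4+C\beta_k\rho_k^2 .
\]
Here we used \eqref{eq:Dk}, the second moment bound and $\beta_k\le\rho_k$. By \eqref{eq:rec},
\begin{equation}\label{eq:fourth}
\E\|v_k-v^*\|^4\le C\rho_k^2 .
\end{equation}
As $z^*$ is interior, $\nabla\hat J(z^*)=0$, $v^*=z^*$ and $\|v-Pv\|\le C\|v-z^*\|^2$. Therefore $\cN(v)=\tau H(Pv-z^*)+O(\|v-z^*\|^2)$ for all $v$. Equation \eqref{eq:shift} reads $\Delta_k-\Delta_{k+1}=\beta_k(\cN(v_k)+\tau b_k+\tau\xi_k)$, and thus
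\[
H(z_k-z^*)+\nabla j(z^*,y^k)=\frac{\Delta_k-\Delta_{k+1}}{\tau\beta_k}-\big(\xi_k-\nabla j(z^*,y^k)\big)-b_k+O(\|v_k-z^*\|^2).
\]
We sum over $k\le n$ and estimate the right-hand side in $L^2$. Let $S_n=\sum_{k\le n}\rho_k\ge n\rho_n$. The last two terms contribute $CS_n$, by Lemma~\ref{lem:shift} and \eqref{eq:fourth}. The second term is a martingale difference of norm at most $2L\|z_k-z^*\|$, and contributes $CS_n^{1/2}\le C(1+S_n)$. After summation by parts, the first term contributes at most
\[
C\Big(1+n^r(n^{-r/2}+\rho_n)+\sum_{k\le n}k^{r-1}(k^{-r/2}+\rho_k)\Big)\le C(n^{r/2}+S_n).
\]
Dividing by $n$ and applying $H^{-1}$ proves (iii). Finally, the $\nabla j(z^*,y^k)$ are bounded, centered and i.i.d., so \eqref{eq:clt} follows from (iii) and the central limit theorem in Hilbert spaces.
\end{proof}

\begin{remark}
The covariance $\Sigma$ is that of averaged stochastic gradient descent with exact solves \cite{PJ}. For finite-dimensional $Z$ and unknown $\mu$, it is the local asymptotic minimax bound \cite{DR}. In this sense one residual evaluation per sample is asymptotically as good as solving the state and adjoint equations.
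\end{remark}

\subsection{Application to neural network surrogates}

We verify Assumption~\ref{ass:rate} for networks in which some units remain near a random initialization. Let $h(\omega,y)$ be a measurable neuron with weights $\omega$ and $|h|\le1$, and let $\nu$ be a probability distribution of the weights.

\begin{assumption}\label{ass:rep}
There is a separable Banach space $\mathbb X$ of Rademacher type $2$, continuously embedded in the space of bounded maps $O\to W$ with bounded Lipschitz derivative, and $c\in L^4_\nu(\mathbb X)$ such that
\[
\hat w(\cdot,y)=\int c(\omega)h(\omega,y)\,\nu(\mathrm d\omega)\qquad(y\in U).
\]
\end{assumption}

Draw $\omega_1,\dots,\omega_\ell$ independently from $\nu$ before the iteration starts, where $\ell\le m$. We require that, for a fixed $R\ge0$,
\begin{equation}\label{eq:anchor}
\sum_{i=1}^\ell\Big|\phi_i(\eta_k,y)-\frac{h(\omega_i,y)}{\sqrt{2\ell}}\Big|^2\le\frac{R^2}\ell\qquad(k\ge1,\ y\in U).
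\end{equation}
This holds if these $\ell$ units are frozen. If $h$ is uniformly Lipschitz in $\omega$, it also holds if they are trained and the sum of the squared displacements of their weights is kept bounded. The other $m-\ell$ features may come from a network of any depth, trained in any way. The following proof uses the sampling argument of \cite{Barron,RR}.

\begin{theorem}\label{thm:network}
Under Assumption~\ref{ass:rep} and \eqref{eq:anchor}, both versions of Algorithm~\ref{alg} satisfy Assumption~\ref{ass:rate} with $\rho_k=\ell^{-1}+\beta_k$ and with $C_0$ independent of $\ell$ and $m$.
\end{theorem}

\begin{proof}
Put $\Lambda^2=\frac1\ell\sum_i\|c(\omega_i)\|_{\mathbb X}^2$ and
\[
Q(y)=\Big\|\frac1\ell\sum_{i=1}^\ell c(\omega_i)h(\omega_i,y)-\hat w(\cdot,y)\Big\|_{\mathbb X}.
\]
Jensen's inequality gives $\E\Lambda^4\le C$. Type $2$ and the Kahane inequality \cite{LT} state that $\E\|\sum_i\sigma_ix_i\|^4\le C(\sum_i\|x_i\|^2)^2$ for $x_i\in\mathbb X$ and independent random signs $\sigma_i$. By symmetrization, $\E Q(y)^4\le C\ell^{-2}$ for each $y$, and hence also for $y=y^k$.

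Let $\Theta_k$ have the entries $\sqrt{2/\ell}\,c(\omega_i)(z_k)$ for $i\le\ell$ and zero otherwise. Define $\Xi_k$ in the same way from the derivatives $c(\omega_i)'(z_k)$, with the two components exchanged. Both sequences are bounded by $C\Lambda$. By \eqref{eq:slow} their increments are at most $C\Lambda\beta_k$; this includes $k=1$, since $\beta_1\ge2/5$. By \eqref{eq:anchor}, both fitting errors are at most $C(Q(y^k)+\Lambda R\ell^{-1/2})$. Consequently,
\[
\varepsilon_n^2+\tilde\varepsilon_n^{\,2}\le C\Av_n[Q(y^k)^2]+C\Lambda^2(\ell^{-1}+\beta_n).
\]
Square, use $\Av_n[Q^2]^2\le\Av_n[Q^4]$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:fourier}
For the elliptic problem \eqref{eq:affine}--\eqref{eq:elliptic}, Assumption~\ref{ass:rep} holds with
\[
h(\omega,y)=\cos(\mathbf l\cdot y+\varphi),\qquad\omega=(\mathbf l,\varphi),
\]
where $\mathbf l$ is a finitely supported integer sequence and $\varphi\in\{0,\pi/2\}$. The distribution $\nu$ depends only on $a_{\min}$ and $(\|\psi_j\|_\infty)_j$.
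\end{lemma}

\begin{proof}
The argument follows Newman's proof of Wiener's lemma \cite{Newman}. Write $A(y)=A_0+\sum_jy_jA_j$, where $\|A_j\|\le\|\psi_j\|_\infty$. Choose $t>0$ with $t\sum_j\|\psi_j\|_\infty\le a_{\min}/2$. Let $\chi$ be smooth and $2\pi$-periodic, with $\chi(x)=x$ on $[-1,1]$ and $|\chi|\le1+t$. Denote by $\chi_*\ge1$ the sum of the moduli of its Fourier coefficients, and choose $s\ge1$ with
\[
\frac{2\chi_*}{a_{\min}}\sum_{j>s}\|\psi_j\|_\infty\le\frac12 .
\]
The function $K(x)=(A_0+\sum_{j\le s}\chi(x_j)A_j)^{-1}$ is smooth and periodic on $\R^s$, with $\|K\|\le2/a_{\min}$. For $y\in U$ the Neumann series gives
\[
A(y)^{-1}=\sum_{k\ge0}(-1)^k\sum_{j_1,\dots,j_k>s}\chi(y_{j_1})\cdots\chi(y_{j_k})\,\big(KA_{j_1}K\cdots A_{j_k}K\big)(y_1,\dots,y_s).
\]
A derivative of order at most $s+1$ of the operator product consists of at most $(k+1)^{s+1}$ terms, each with at most $s+1$ differentiated factors. Its Fourier coefficient at $\mathbf l\in\mathbb Z^s$ is therefore bounded in norm by
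\[
C(1+|\mathbf l|)^{-s-1}(k+1)^{s+1}\prod_{i=1}^k\frac{2\|\psi_{j_i}\|_\infty}{a_{\min}} .
\]
Insert the Fourier series of $\chi$ and collect equal frequencies. We obtain $A(y)^{-1}=\sum_{\mathbf l}C_{\mathbf l}\exp(\mathrm i\,\mathbf l\cdot y)$ with $\|C_{\mathbf l}\|\le\lambda_{\mathbf l}$, where
\[
\sum_{\mathbf l}\lambda_{\mathbf l}\le C\sum_{k\ge0}(k+1)^{s+1}2^{-k}<\infty .
\]
The majorant $\lambda$ depends only on $a_{\min}$ and $(\|\psi_j\|_\infty)_j$.

Let $\mathbb X$ consist of the affine maps $Z\to W$ whose linear part lies in the Schatten class $\mathcal S_4$. This space has type $2$, since $\mathcal S_p$ has type $2$ for $2\le p<\infty$ \cite{TJ}. The singular values of $B$ are $O(i^{-1/d})$ by Weyl's law, so $B\in\mathcal S_4$. Now
\[
\hat u=A(y)^{-1}Bz,\qquad\hat q=A(y)^{-1}B\big(B^*A(y)^{-1}Bz-u_0\big).
\]
Thus $\hat w(\cdot,y)$ has a Fourier series whose coefficients are bounded by $C(\lambda+\lambda*\lambda)_{\mathbf l}$ in the complexification of $\mathbb X$. Take real parts, and let $\nu(\mathbf l,\varphi)$ be proportional to $(\lambda+\lambda*\lambda)_{\mathbf l}$. The resulting function $c$ is bounded.
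\end{proof}

Combining Theorems~\ref{thm:sgd} and~\ref{thm:network} with Lemma~\ref{lem:fourier} gives a result with no remaining hypothesis on the outcome of training.

\begin{corollary}\label{cor:elliptic}
Consider \eqref{eq:affine}--\eqref{eq:elliptic} with any probability measure $\mu$ on $[-1,1]^\N$. Let the network contain $\ell$ cosine units drawn as in Lemma~\ref{lem:fourier} and satisfying \eqref{eq:anchor}. Choose $\gamma\le\gamma_0$, and $\tau,k_0$ as in Theorem~\ref{thm:sgd}.
\begin{itemize}
\item[(i)] For $r=1$, Algorithm~\ref{alg} satisfies $\E\|z_n-z^*\|^2\le C(n^{-1}+\ell^{-2})$.
\item[(ii)] For $r=1$, the integrated variant satisfies $\E\|z_n-z^*\|^2\le C(n^{-2}+\ell^{-2})$.
\item[(iii)] If $z^*$ is interior, $r=2/3$ and $\ell=\ell(n)$ satisfies $\ell/\sqrt n\to\infty$, then Algorithm~\ref{alg} satisfies \eqref{eq:clt}.
\end{itemize}
\end{corollary}

\begin{remark}
Assumption~\ref{ass:rep} also holds for nonlinear problems with $\dim Z<\infty$ and $U=[-1,1]^s$, provided that $\hat w$ is smooth on a neighborhood of $\overline O\times U$. Multiply by a cutoff in $y$ and expand in a Fourier series. One may then take $\mathbb X=H^p(O;W)$ with $p>2+\frac12\dim Z$, and $\nu(\mathbf l,\varphi)$ proportional to $(1+|\mathbf l|)^{-s-1}$.
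\end{remark}

\subsection{Extension to non-convex objective functions}

Let $N_{\mathrm{ad}}(z)$ denote the normal cone of $\Zad$ at $z$. The proof below uses a merit function of the kind employed in \cite{MQ}.

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{ass:rate} hold, $r=\frac12$ and $\tau\le1/(2L)$. Then Algorithm~\ref{alg} satisfies
\[
\frac1n\sum_{k=n+1}^{2n}\E\dist\big(0,\nabla\hat J(z_k)+N_{\mathrm{ad}}(z_k)\big)^2\le C\big(n^{-1/2}+\rho_n^2\big).
\]
\end{theorem}

\begin{proof}
Let $\Psi(v)=\tau\hat J(Pv)+\frac12\|\cN(v)\|^2$. For $v^+=v+D$ write $z=Pv$ and $z^+=Pv^+$. The projection satisfies $\langle v^+-z^+,z^+-z\rangle\ge0$, and $\nabla\hat J$ and $\cN$ are Lipschitz. Therefore
\[
\tau\big(\hat J(z^+)-\hat J(z)\big)\le\langle\cN(v^+),z^+-z\rangle+C\|D\|^2\le\langle\cN(v),z^+-z\rangle+C\|D\|^2 .
\]
Together with $\cN(v^+)-\cN(v)=D-(z^+-z)+\tau(\nabla\hat J(z^+)-\nabla\hat J(z))$, this gives
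\begin{equation}\label{eq:merit}
\Psi(v^+)-\Psi(v)\le\langle\cN(v),D\rangle+\tfrac12\|\cN(v)\|\|D\|+C\|D\|^2 .
\end{equation}
Put $\tilde x_{n+1}=x_{n+1}+\tau\Av_n[\xi_k]$. This sequence is uniformly bounded. Lemma~\ref{lem:shift} and orthogonality of the $\xi_k$ give $\E\|\tilde x_k-v_k\|^2\le C(\beta_k+\rho_k^2)$. By \eqref{eq:shift},
\[
\tilde x_{k+1}-\tilde x_k=-\beta_k\big(\cN(\tilde x_k)+T(\tilde x_k)-T(v_k)\big).
\]
Inserting this into \eqref{eq:merit} and using Young's inequality, we find
\[
\E\Psi(\tilde x_{k+1})-\E\Psi(\tilde x_k)\le-\tfrac14\beta_k\E\|\cN(\tilde x_k)\|^2+C\beta_k(\beta_k+\rho_k^2).
\]
Sum over $n<k\le2n$. Since $\Psi(\tilde x_k)$ is bounded, the average of $\E\|\cN(\tilde x_k)\|^2$ is at most $C(n^{-1/2}+\rho_n^2)$. By Lipschitz continuity the same holds for $\cN(v_k)$. Finally, $\cN(v_k)/\tau\in\nabla\hat J(z_k)+N_{\mathrm{ad}}(z_k)$.
\end{proof}

In the setting of Theorem~\ref{thm:network}, $\ell\ge n^{1/4}$ units therefore give the usual rate $n^{-1/2}$ of stochastic gradient descent with exact solves.

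\section{A lower bound}\label{sec:lower}

Consider linear equations $A(y)u=z\mathbf e_0$ in a Euclidean space, where $\mathbf e_0$ is a coordinate vector. A \emph{$K$-evaluation method} draws $n$ independent samples from $\mu$. For each sample $y^k$ it makes at most $K$ calls
\[
(x,\tilde x)\mapsto\big(A(y^k)x,\;A(y^k)^\top\tilde x\big),
\]
in any order. It may be randomized, it knows $\mu$ and $f$, and its output is an arbitrary function of what it has seen. Following \cite{CDHS}, we call it \emph{zero-respecting} if its arguments are supported on the coordinate $0$ and the coordinates that were nonzero in an earlier answer. For the cost below, Algorithm~\ref{alg} is of this kind with $K=1$.

\begin{theorem}\label{thm:lower}
Let $n,K\ge1$ and $0<\varepsilon\le\frac12$. There are two problems with the same $\mu$, with $\|I-A(y)\|\le\frac12$, $\Zad=[-2,2]$ and $f=\frac12\|u-\mathbf e_0\|^2+\frac18z^2$, such that the following holds.
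\begin{itemize}
\item[(i)] In both problems, Algorithm~\ref{alg} with the single feature $\phi\equiv1$ satisfies Assumption~\ref{ass:rate} with $\rho_k=\varepsilon^2+\beta_k$ and $C_0$ independent of $n,K,\varepsilon$.
\item[(ii)] The output $\tilde z$ of any zero-respecting $K$-evaluation method satisfies, for one of the two problems,
\[
\E|\tilde z-z^*|^2\ge\tfrac18\,16^{-K}\varepsilon^4 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu$ be uniform on $U=\{1,\dots,n^2\}$. Use the coordinates $\mathbf e_0$ and $\mathbf e_{y,i}$, where $y\in U$ and $1\le i\le2K$. Set $A_\pm(y)=I-S_\pm(y)$, where $S_\pm(y)$ is the weighted cycle
\[
\mathbf e_0\mapsto\varepsilon\mathbf e_{y,1},\qquad\mathbf e_{y,K}\mapsto\pm\tfrac12\mathbf e_{y,K+1},\qquad\mathbf e_{y,2K}\mapsto\varepsilon\mathbf e_0,
\]
with $\mathbf e_{y,i}\mapsto\frac12\mathbf e_{y,i+1}$ for $i\notin\{K,2K\}$. It vanishes on all other coordinates. Then $\|S_\pm(y)\|\le\frac12$, and both $A_\pm(y)^{-1}\mathbf e_0$ and $A_\pm(y)^{-\top}\mathbf e_0$ lie within $2\varepsilon$ of $\mathbf e_0$. The comparators $\Theta_k=(z_k\mathbf e_0,(z_k-1)\mathbf e_0)$ and $\Xi_k=(\mathbf e_0,\mathbf e_0)$, together with \eqref{eq:slow}, prove (i).

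Let $t=2^{1-2K}\varepsilon^2\le\frac18$, $x_\pm=1\mp t$ and $c=\varepsilon^2\sum_{i=0}^{2K-1}4^{-i}\le\frac13$. Solving along the cycle shows that $A_\pm(y)^{-1}\mathbf e_0$ has coordinate $0$ equal to $1/x_\pm$ and squared norm $(1+c)/x_\pm^2$. Hence
\[
z_\pm^*=\frac{x_\pm}{1+c+x_\pm^2/4}.
\]
On $[\frac78,\frac98]$ the derivative of this expression with respect to $x_\pm$ is at least $\frac14$. Thus $|z_+^*-z_-^*|\ge4^{-K}\varepsilon^2$.

With probability at least $\frac12$ the samples are distinct. Calls at other samples act as the identity on the coordinates $\mathbf e_{y,i}$. After $p$ calls at $y$, only those with $i\le p$ or $i>2K-p$ can therefore have appeared. So no argument of a call at $y$ involves $\mathbf e_{y,K}$ or $\mathbf e_{y,K+1}$, and no answer depends on the sign. On this event the outputs for the two problems coincide when the same randomness is used. The mean of the two risks is then at least $\frac12\cdot\frac14|z_+^*-z_-^*|^2$, which proves (ii).
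\end{proof}

In these examples $\Sigma=0$. Matching the accuracy of exact solves up to $o(n^{-1})$, uniformly over problems with feature accuracy $\varepsilon$, thus requires $\varepsilon=o(n^{-1/4})$ for such methods. By Theorem~\ref{thm:sgd}(iii) this condition is also sufficient.

\section{Conclusions}\label{sec:conclusions}

Training the output layer with a constant step size corrects the control gradient to second order, independently of how the hidden layers evolve. As a result, a one-shot method with a moderately accurate network finds the optimal control of the original problem with the statistical accuracy of exact PDE solves.

The results have three limitations. We have not shown that training the hidden layers improves the features: Theorem~\ref{thm:main} accounts for any such improvement, but the a priori bounds rest on the units in \eqref{eq:anchor}. We count residual evaluations, while each iteration also performs $O(m)$ vector operations, so a gain in computing time depends on the cost of the model and has not been tested numerically. Finally, the lower bound concerns zero-respecting methods with a fixed cap per sample, and does not apply to methods that occasionally run long inner iterations.

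\end{document}
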